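\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.7cm]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{algorithm}{Algorithm}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\inte}{int}

\begin{document}
\title{A short convergence proof for the Frank--Wolfe algorithm\\ on non-compact convex sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ferreira and Sosa extended the convergence theory of the Frank--Wolfe algorithm to closed convex sets that may be unbounded. They assume that the gradient of the objective is Lipschitz continuous and takes its values in the interior of the dual of the asymptotic cone. We give a short, self-contained proof of their theorems. One nested family of compact sets shows that the linear subproblems are solvable, that their solutions are locally bounded, and that the iterates are bounded when the objective is convex. One classical inequality then gives monotonicity, stationarity of limit points, and the complexity bounds, with no case distinction. The argument also removes the hypothesis that the iterates converge, under which the complexity bounds were originally obtained.
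\end{abstract}

\section{Introduction}

The \emph{Frank--Wolfe algorithm}, or \emph{conditional gradient method} \cite{FW,LP}, minimizes a smooth function $f$ over a convex set $C$ by repeatedly moving toward a minimizer of the linearization of $f$. Its classical theory requires $C$ to be compact. Ferreira and Sosa \cite{FS} replaced compactness by the condition $\nabla f(x)\in\inte(C_\infty)^*$ for $x\in C$, where $C_\infty$ is the asymptotic cone of $C$. They proved that the method is well defined and that its limit points are stationary. For convex $f$ they also obtained an $O(1/k)$ rate, provided that the iterates converge. Chen, Zhao, Tang and Yang \cite{CZTY} carried this analysis over to multiobjective problems, with the same scheme of proof. Other work on unbounded sets changes the subproblem. Wang, Lu and Mazumder \cite{WLM} treat the sum of a subspace and a bounded set, and D\'iaz Mill\'an, Lu and Ugon \cite{DLU} restrict the subproblem to a compact set containing a sublevel set of $f$.

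Our purpose is to give a simpler proof of all three convergence theorems of \cite{FS} (Theorems 3.5--3.7 there). The proofs in \cite{FS,CZTY} use two separate arguments with normalized divergent sequences, one to solve the subproblems and one to bound their solutions. They then establish a sufficient-decrease estimate with two regimes for the step size. Stationarity needs a further subsequence and a further case distinction. The rate needs a bound on the gradients and a lemma on quadratic recurrences.

We use two facts instead. The first, Proposition~\ref{pr:radius}, bounds the length of \emph{every} feasible segment that starts in a given compact set and does not point uphill. For each length, such segments form a compact set of pairs (base point, unit direction). These sets are nested and have empty intersection, so one of them is empty. This replaces both normalization arguments. Since it is not limited to solutions of the subproblem, it also bounds the iterates when $f$ is convex, and their convergence need not be assumed. That assumption is a real restriction, because it can fail even for compact $C$ \cite{BCP}. (The rate in \cite[Theorem 4.3]{CZTY} is stated without it, but boundedness of the iterates is not proved there.) The second fact, Lemma~\ref{le:compare}, compares the actual step with an arbitrary step size $t$ and an arbitrary point of $C$. Monotonicity, stationarity and the rate correspond to $t=0$, $t\downarrow0$ and $t=2/(k+2)$.

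The tools themselves are classical. Proposition~\ref{pr:radius} is a version, with a moving base point, of the fact that a closed convex set containing no ray is bounded \cite[Theorem 8.4]{Rock}; proving that fact by compactness of the sphere of directions is folklore. Lemma~\ref{le:compare} and the choice $t=2/(k+2)$ come from the theory for compact sets \cite{DH,Jaggi}; see \cite[Theorem 8]{RT} for the step size used here, and \cite{Lan} for telescoping with the weights $k(k+1)$. Passing to the limit at a fixed trial step is familiar from the analysis of exact line search. Our contribution is the form of Proposition~\ref{pr:radius} and the resulting reduction of the non-compact theory to these two facts. No result from the cited works is used in the proofs.

Section~\ref{sec:pre} fixes notation, and Section~\ref{sec:alg} states the algorithm. Sections~\ref{sec:wd}, \ref{sec:asym} and \ref{sec:rate} treat well-definedness, asymptotic convergence and complexity. Section~\ref{sec:ex} gives two examples on the role of the hypotheses, and Section~\ref{sec:con} contains closing comments.

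\section{Preliminaries}\label{sec:pre}

Throughout, $C\subset\R^n$ is nonempty, closed and convex, $f:\R^n\to\R$ is continuously differentiable, and $\|\cdot\|$ is the Euclidean norm. We study the problem
\begin{equation}\label{eq:problem}
\operatorname*{Minimize}_{x\in C}\ f(x)
\end{equation}
and write $f^*:=\inf_{x\in C}f(x)$. A point $x\in C$ is \emph{stationary} if $\nabla f(x)^T(y-x)\ge0$ for all $y\in C$.

The \emph{asymptotic cone} $C_\infty$ consists of all limits of sequences $t_jz^j$ with $z^j\in C$, $t_j>0$ and $t_j\to0$. Taking $t_j=1/j$ and $z^j=x+jd$ shows that
\begin{equation}\label{eq:ray}
x+rd\in C\ \text{ for all } r>0\quad\Longrightarrow\quad d\in C_\infty .
\end{equation}
As in \cite{FS}, the interior of the dual cone of $C_\infty$ is the set
\[
\inte(C_\infty)^*:=\{g\in\R^n:\ g^Td>0\ \text{ for all } d\in C_\infty\setminus\{0\}\}.
\]

For $M\ge0$, the function $f$ is \emph{$M$-strongly convex} on $C$ if
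\[
f(x+t(y-x))\le(1-t)f(x)+tf(y)-\tfrac M2\,t(1-t)\|y-x\|^2,\qquad x,y\in C,\ t\in[0,1].
\]
Convexity is the case $M=0$. Subtracting $f(x)$, dividing by $t$ and letting $t\downarrow0$ gives
\begin{equation}\label{eq:convex}
f(y)-f(x)\ge\nabla f(x)^T(y-x)+\tfrac M2\|y-x\|^2,\qquad x,y\in C.
\end{equation}

\section{Frank--Wolfe algorithm}\label{sec:alg}

In this section we assume the two conditions of \cite{FS}:
\begin{itemize}
\item[\bf(A)] there is $L>0$ such that $\|\nabla f(x)-\nabla f(y)\|\le L\|x-y\|$ for all $x,y\in C$;
\item[\bf(B)] $\nabla f(x)\in\inte(C_\infty)^*$ for all $x\in C$.
\end{itemize}

\begin{algorithm}\label{alg}
Choose $x^0\in C$. For $k=0,1,\ldots$, do the following.
\begin{description}
\item[1.] Pick any $p^k\in\argmin_{p\in C}\nabla f(x^k)^T(p-x^k)$, and put $v_k:=\nabla f(x^k)^T(p^k-x^k)$.
\item[2.] Stop if $v_k=0$. Otherwise put
\[
\lambda_k:=\min\left\{1,\frac{|v_k|}{L\|p^k-x^k\|^2}\right\},\qquad x^{k+1}:=x^k+\lambda_k(p^k-x^k).
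\]
\end{description}
\end{algorithm}

Condition {\bf(A)} enters only through the usual quadratic upper bound: for $x,z\in C$,
\begin{equation}\label{eq:upper}
f(z)-f(x)=\int_0^1\nabla f(x+s(z-x))^T(z-x)\,ds\le\nabla f(x)^T(z-x)+\tfrac L2\|z-x\|^2 .
\end{equation}

\subsection{Well-definedness}\label{sec:wd}

For $x\in C$ consider, as in \cite{FS}, the closed set
\[
D_x:=\{p\in C:\ \nabla f(x)^T(p-x)\le0\},
\]
which contains $x$. The following proof is the only place where {\bf(B)} is invoked.

\begin{proposition}\label{pr:radius}
For every compact set $K\subset C$ there is $R>0$ such that $\|p-x\|<R$ for all $x\in K$ and $p\in D_x$. In particular, each $D_x$ is compact.
\end{proposition}

\begin{proof}
For $r>0$ let
\[
S_r:=\{(x,d)\in K\times\R^n:\ \|d\|=1,\ \ x+rd\in C,\ \ \nabla f(x)^Td\le0\}.
\]
These sets are compact, because $C$ is closed and $\nabla f$ is continuous. They decrease as $r$ grows, because $C$ is convex and contains $K$. No pair $(x,d)$ lies in all of them: \eqref{eq:ray} would give $d\in C_\infty\setminus\{0\}$, and then $\nabla f(x)^Td>0$ by {\bf(B)}. Hence $S_R=\varnothing$ for some $R>0$, by the finite intersection property. Now let $x\in K$ and $p\in D_x\setminus\{x\}$, and put $r:=\|p-x\|$. Then $(x,(p-x)/r)\in S_r$, so $r<R$.
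\end{proof}

\begin{lemma}\label{le:wd}
Algorithm~\ref{alg} is well defined, with $x^k\in C$ and $p^k\in D_{x^k}$. It stops at $x^k$ if and only if $x^k$ is stationary.
\end{lemma}

\begin{proof}
Let $x^k\in C$. The function $p\mapsto\nabla f(x^k)^T(p-x^k)$ is nonpositive on the nonempty compact set $D_{x^k}$ and positive on the rest of $C$. So it attains its minimum $v_k\le0$ over $C$, and every minimizer lies in $D_{x^k}$. The equality $v_k=0$ says exactly that $x^k$ is stationary. If $v_k<0$, then $p^k\ne x^k$ and $\lambda_k\in(0,1]$, so $x^{k+1}\in C$ by convexity.
\end{proof}

A finite run therefore ends at a stationary point, which by \eqref{eq:convex} is a solution when $f$ is convex. Following \cite{FS}, \emph{we assume from now on that the run is infinite}.

\subsection{Asymptotic convergence analysis}\label{sec:asym}

All three theorems below rest on the following inequality.

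\begin{lemma}\label{le:compare}
For all $k\ge0$, $y\in C$ and $t\in[0,1]$,
\begin{equation}\label{eq:key}
f(x^{k+1})-f(x^k)\le t\,\nabla f(x^k)^T(y-x^k)+\tfrac L2\,t^2\|p^k-x^k\|^2 .
\end{equation}
In particular, taking $t=0$, the sequence $(f(x^k))$ is nonincreasing.
\end{lemma}

\begin{proof}
Let $q(t):=tv_k+\frac L2t^2\|p^k-x^k\|^2$. The number $\lambda_k$ is the vertex of this parabola clipped to $[0,1]$, so it minimizes $q$ on $[0,1]$. By \eqref{eq:upper}, $f(x^{k+1})-f(x^k)\le q(\lambda_k)\le q(t)$. Finally, $v_k\le\nabla f(x^k)^T(y-x^k)$ by the choice of $p^k$.
\end{proof}

The first theorem makes no convexity assumption on $f$.

\begin{theorem}\label{th:stationary}
Every limit point of $(x^k)$ is a stationary point of \eqref{eq:problem}.
\end{theorem}

\begin{proof}
Let $x^{k_j}\to\bar x$. Proposition~\ref{pr:radius}, applied to the compact set $\{x^{k_j}:j\ge0\}\cup\{\bar x\}\subset C$, gives $R$ with $\|p^{k_j}-x^{k_j}\|<R$ for all $j$. The monotone sequence $(f(x^k))$ has a subsequence tending to $f(\bar x)$, so it converges, and the left side of \eqref{eq:key} tends to $0$. Putting $k=k_j$ in \eqref{eq:key} and letting $j\to\infty$ yields
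\[
0\le t\,\nabla f(\bar x)^T(y-\bar x)+\tfrac L2\,t^2R^2,\qquad y\in C,\ t\in(0,1].
\]
Divide by $t$ and let $t\downarrow0$.
\end{proof}

For convex $f$, limit points always exist.

\begin{theorem}\label{th:convex}
Let $f$ be convex on $C$.
\begin{description}
\item[(i)] All iterates lie in the compact set $D_{x^0}$, and every limit point of $(x^k)$ solves \eqref{eq:problem}. In particular, \eqref{eq:problem} has a solution.
\item[(ii)] If $f$ is $M$-strongly convex on $C$ with $M>0$, then $(x^k)$ converges to the unique solution $x^*$, and $\|x^k-x^*\|\le\sqrt{2(f(x^k)-f^*)/M}$ for all $k\ge0$.
\end{description}
\end{theorem}

\begin{proof}
By \eqref{eq:convex} and monotonicity, $\nabla f(x^0)^T(x^k-x^0)\le f(x^k)-f(x^0)\le0$, that is, $x^k\in D_{x^0}$. Let $x^*$ be any limit point. It is stationary by Theorem~\ref{th:stationary}, so \eqref{eq:convex} gives
\[
f(y)-f(x^*)\ge\tfrac M2\|y-x^*\|^2,\qquad y\in C.
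\]
With $M=0$ this proves (i). With $M>0$ it gives uniqueness and, for $y=x^k$, the inequality in (ii). Since $f(x^k)\to f(x^*)=f^*$ by monotonicity, that inequality forces $x^k\to x^*$.
\end{proof}

\subsection{Iteration-complexity analysis}\label{sec:rate}

The bounds are expressed through the quantity $\sigma:=\sup_{k\ge0}\|p^k-x^k\|$ used in \cite{FS}. Convergence of $(x^k)$ is not assumed.

\begin{theorem}\label{th:rate}
Let $f$ be convex on $C$. Then $\sigma<\infty$, and the following hold for all $k\ge1$.
\begin{description}
\item[(i)] $f(x^k)-f^*\le 2L\sigma^2/(k+1)$.
\item[(ii)] If $f$ is $M$-strongly convex on $C$ with $M>0$, and $x^*$ is the solution of \eqref{eq:problem}, then $\|x^k-x^*\|\le\sqrt{4L\sigma^2/(M(k+1))}$.
\end{description}
\end{theorem}

\begin{proof}
The iterates lie in $D_{x^0}$, so Proposition~\ref{pr:radius} with $K=D_{x^0}$ gives $\sigma<\infty$. Let $x^*$ be a solution and put $a_k:=f(x^k)-f^*$. By \eqref{eq:convex}, $\nabla f(x^k)^T(x^*-x^k)\le-a_k$. Hence \eqref{eq:key} with $y=x^*$ gives $a_{k+1}\le(1-t)a_k+\frac L2t^2\sigma^2$. Take $t=2/(k+2)$ and multiply by $(k+1)(k+2)$ to obtain
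\[
(k+1)(k+2)\,a_{k+1}\le k(k+1)\,a_k+2L\sigma^2,\qquad k\ge0 .
\]
Summing gives $k(k+1)a_k\le2L\sigma^2k$, which is (i). Inserting (i) into Theorem~\ref{th:convex}(ii) gives (ii).
\end{proof}

\begin{remark}
Theorems~\ref{th:stationary} and~\ref{th:convex} contain Theorems 3.5 and 3.6 of \cite{FS}. Theorem 3.7 of \cite{FS} assumes that $x^k\to x^*$. In the convex and strongly convex cases, respectively, it asserts that
\[
f(x^k)-f^*\le\frac{1}{\Gamma k}\qquad\text{and}\qquad\|x^k-x^*\|\le\sqrt{\frac{2}{\Gamma Mk}},
\]
where $1/\Gamma=\max\{2\gamma\sigma,\,2L\sigma^2\}$ and $\gamma=\sup_k\|\nabla f(x^k)\|$. Since $2L\sigma^2\le1/\Gamma$, Theorem~\ref{th:rate} implies both bounds.
\end{remark}

\section{Examples}\label{sec:ex}

Many problems satisfying {\bf(A)} and {\bf(B)} are listed in \cite[Section 4]{FS}. The two examples below, which the proofs do not need, show what the hypotheses are for. The first shows that the interior in {\bf(B)} cannot be replaced by the whole dual cone, even when every subproblem is solvable. Some control on $\|p^k-x^k\|$ is thus indispensable.

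\begin{example}
Let $C=\R^2_+$, $f(x)=x_1$, $L=1$ and $x^0=(1,0)$. The gradient $(1,0)$ lies on the boundary of the dual cone $\R^2_+$ of $C_\infty$. Step 1 may return $p^k=(0,\,x^k_2+2^{k+1})$. As long as $0<x^k_1\le1$, we have $\lambda_k\le4^{-(k+1)}$, and therefore
\[
0\le x^k_1-x^{k+1}_1\le4^{-(k+1)},\qquad 0\le x^{k+1}_2-x^k_2\le2^{-(k+1)} .
\]
Since $\sum_{k\ge0}4^{-(k+1)}=1/3$, induction gives $2/3\le x^k_1\le1$ for all $k$. The iterates converge to a point $\bar x$ with $\bar x_1\ge2/3$, which is not stationary.
\end{example}

The second example shows that without convexity the iterates can be unbounded. This is why Theorem~\ref{th:stationary} applies Proposition~\ref{pr:radius} only along a convergent subsequence.

\begin{example}
Let $C=\{x\in\R^2:\ x_2\ge x_1^2\}$ and $f(x)=x_1+\frac12\arctan x_2$. Condition {\bf(A)} holds with $L=1$. Condition {\bf(B)} holds because $C_\infty=\{0\}\times\R_+$ and $\partial f/\partial x_2>0$. For $x\in C$ and $s>0$, the point $y=(x_1-s,\ x_2-2sx_1+s^2)$ lies in $C$, and
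\[
\nabla f(x)^T(y-x)=-s\Big(1+\frac{x_1}{1+x_2^2}\Big)+\frac{s^2}{2(1+x_2^2)} .
\]
This is negative for small $s$, since $|x_1|\le\sqrt{x_2}<1+x_2^2$. So there is no stationary point. By Lemma~\ref{le:wd} and Theorem~\ref{th:stationary}, every run is infinite and satisfies $\|x^k\|\to\infty$.
\end{example}

\section{Conclusions}\label{sec:con}

The asymptotic cone condition has a single task in this theory: it bounds the length of the feasible segments that start in a compact set and do not point uphill. One nested intersection provides that bound, which then takes the place of the diameter of $C$ in the classical inequality \eqref{eq:key}. The convergence theorems of Ferreira and Sosa follow in a few lines each. Their complexity bounds hold without assuming that the iterates converge and without the gradient bound $\gamma$.

\end{document}
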